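# Network Creation with Many Types of Homophilic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network creation games with homophilic agents model how a preference for one's own group shapes a social network. Bullinger, Lenzner, and Melnichenko showed that, with two types of agents and an edge price just below 1, every pairwise stable network is almost completely segregated. For prices just below 1, we characterize the stable networks of both of their games for any number $k$ of types, and we determine how far their conclusion extends. With three types and $n$ agents, the two segregation measures are at least $1-12/n$ and $1-(1+o(1))/\sqrt n$, and both constants are optimal. With four types, the conclusion fails: the minimum of each measure tends to exactly $2/3$. For every fixed $k\ge4$, both minima lie asymptotically between $3/(k+2)$ and $4/(k+1)$.

## 1 Introduction

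Social ties determine how information and opportunities spread, and they are strongly biased towards people of the same group (McPherson et al., 2001). *Network Creation Games (NCGs)*, due to Fabrikant et al. (2003), offer a way to study the consequences. Their agents pay for edges in order to be close to everybody else.

Bullinger et al. (2022) built homophily into this framework in two ways. In one game, edges become cheaper for an agent with many neighbors of her own type. In the other, edges to other types become cheaper as she acquires more of them. Their main theorems concern two types and a range of edge prices just below 1, which they call a *sweet spot*. There, the edges between the types form a matching in every stable network. Hence both the global and the local share of same-type contacts are $1-O(1/n)$.

Our goal is to remove the restriction to two types. We work in the sweet spot throughout. Its lower end depends on the type sizes (Section 3) and agrees with the known one for two types. We characterize the stable networks of both games for all type sizes. The characterization shows that dense contact between two groups needs two *further* groups to sustain it. This has three consequences.

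First, three types still segregate almost completely. We determine the optimal rates, which differ for the two measures. Almost complete segregation persists for any fixed number of types if three of them contain all but $o(n)$ agents.

Second, four types need not segregate completely. The minimum of both measures tends to exactly $2/3$. Moreover, every vector of population shares with at least four positive entries is a limit of instances that have stable networks with segregation bounded away from 1.

Third, for fixed $k\ge 4$ and $n\to\infty$, both minima lie between $3/(k+2)$ and $4/(k+1)$. For comparison, a complete network with equally large types has segregation about $1/k$. For the global measure, large $k$, and infinitely many $n$, we lower the upper bound to $(7/2+o(1))/k$. We do not determine the exact values for $k\ge5$.

## 2 Related Work

Bilateral NCGs were introduced by Corbo and Parkes (2005), and pairwise stability is due to Jackson and Wolinsky (1996). De Martí and Zenou (2017) study strategic link formation with type-dependent costs. Henry et al. (2011) obtain segregation from biased random rewiring, in the spirit of Schelling (1971).

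The closest work is that of Bullinger et al. (2022), of which a journal version appeared in 2025. We use the numbering of the arXiv version. Their Theorems 4.3 and 5.4 describe the stable networks for two types, the former by necessary conditions only. Their Corollaries 4.5 and 5.6 give the resulting segregation bounds. For arbitrary $k$, they prove that stable networks exist. We reuse their marginal cost calculations, their arguments for conditions (C1) and (C2) below, and their greedy procedure for reaching diameter 2. We know of no earlier characterization for $k\ge3$ in the sweet spot.

Our networks resemble *diameter-2-critical graphs*, in which every edge is needed to keep the diameter at 2. The maximum size of these graphs was found by Füredi (1992) for large order and by Das and Fox (2026) for all orders. In our setting, only edges between types are constrained, but each of them must be needed by *both* endpoints. We borrow Füredi's idea of discarding few edges by means of the theorem of Ruzsa and Szemerédi (1978). Loh and Ma (2016) adapted this idea to diameter 3. Our main construction extends the complementary prisms of Haynes et al. (2007), which Loh and Ma use as examples of diameter-2-critical graphs.

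## 3 Preliminaries and Model

A set $V$ of $n$ agents is partitioned into $k\ge2$ *types* $V_1,\dots,V_k$ of sizes $n_1\ge\dots\ge n_k\ge1$. The type of agent $u$ is $\mathcal T(u)$. A *network* is a connected graph $G=(V,E)$. Disconnected graphs are excluded because all their agents have infinite cost.

An edge is *monochromatic* if its endpoints have the same type, and *bichromatic* otherwise. We write $m$ and $b$ for the numbers of these edges, and $f(u)$ and $e(u)$ for their numbers at $u$. Agent $u$ is *curious* if $e(u)\ge1$, and $Z$ denotes the set of agents who are not curious. An agent *misses* another type if she has no neighbor in it. A network is *fully intra-connected* if every type is a clique.

**The two games.** Given a price $\alpha>0$, agent $u$ pays her distance cost $\sum_v d_G(u,v)$ plus a neighborhood cost. In the games with *increasing comfort among friends* (ICF-NCG) and *decreasing effort of integration* (DEI-NCG), the latter is, respectively,
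$$\alpha\deg(u)\Big(1+\frac1{f(u)+1}\Big)\qquad\text{and}\qquad \alpha\Big(\deg(u)+\sum_{j=1}^{e(u)}\frac1j\Big).$$
The *sweet spot* is the range
$$\frac{n_1}{n_1+1}<\alpha<1\ \ \text{(ICF-NCG)},\qquad \frac{n-n_k}{n-n_k+1}<\alpha<1\ \ \text{(DEI-NCG)}.$$
With $\theta=\alpha/(1-\alpha)$, the lower bounds read $\theta>n_1$ and $\theta>n-n_k$. For $x>0$, the quantity $\alpha(1+1/x)-1$ has the same sign as $\theta-x$.

**Stability and segregation.** A network is *pairwise stable* if no agent strictly gains by deleting one of her edges, and no two agents both strictly gain by adding the edge between them. Its *global* and *local segregation* are
$$GS(G)=\frac{m}{m+b}\qquad\text{and}\qquad LS(G)=\frac1n\sum_{u\in V}\frac{f(u)}{\deg(u)}.$$
Since $|E|\le n^2/2$ and all degrees are at most $n$, both measures are at most $1-2b/n^2$.

**Critical networks.** For an edge $uv$, an agent $w$ is a *witness for* $(u,v)$ if $d_{G-uv}(u,w)\ge3$. Suppose that $G$ has diameter at most 2. Then $w$ is a witness exactly if

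- $w=v$ and $uv$ lies in no triangle, or
- $w\ne u$ is not adjacent to $u$, and $v$ is their only common neighbor.

In such a network, deleting $uv$ raises the distance cost of $u$ by at least 2 if $(u,v)$ has a witness, and by exactly 1 otherwise. Adding an edge lowers the distance cost of each endpoint by exactly 1.

**Definition 3.1.** A network is *critical* if

- (C1) its diameter is at most 2,
- (C2) any two curious agents of the same type are adjacent, and
- (C3) for every bichromatic edge $uv$, both $(u,v)$ and $(v,u)$ have a witness.

A bichromatic edge $uv$ is *heavy* if $u$ has a second neighbor of type $\mathcal T(v)$ and $v$ has a second neighbor of type $\mathcal T(u)$. Otherwise it is *light*. A light edge between $V_i$ and $V_j$ has an endpoint of degree one in the bipartite graph between these types. So there are at most $n_i+n_j$ such edges.

**Proposition 3.2.** *Every critical network has the following properties.*

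1. *Every curious agent is adjacent to all other agents of her type.*
2. *If $Z\neq\emptyset$, then $Z\subsetneq V_1$, every agent outside $V_1$ has exactly one neighbor in $V_1$, and $|E|\ge n_1n_2$.*
3. *Let $uv$ be a bichromatic edge, and let $u$ have a second neighbor of type $\mathcal T(v)$. Then every witness $w$ for $(u,v)$ is of a third type, $u$ misses $\mathcal T(w)$, and $w$ misses $\mathcal T(u)$.*
4. *If $uv$ is heavy and $w,w'$ are witnesses for $(u,v),(v,u)$, then $u,v,w,w'$ have four different types.*

*Proof.* If $Z=\emptyset$, the first statement is (C2). Otherwise, let $V_i$ meet $Z$ and put $C=V_i\setminus Z$. By (C1), every agent outside $V_i$ has a neighbor in $C$. In particular, $Z\subsetneq V_i$.

Consider an edge $vx$ with $v\in C$ and $x\notin V_i$, and a witness $w$ for $(v,x)$. If $w\in V_i$, then $w$ is adjacent to $x$, hence curious, hence adjacent to $v$. This is impossible, so $w\notin V_i$. Thus $w$ has a neighbor in $C$, and every such neighbor $v'$ is equal or adjacent to $v$. As $d_{G-vx}(v,w)\ge 3$, the edge $v'w$ must be $vx$. Therefore $w=x$, the edge $vx$ lies in no triangle, and $v$ is the only neighbor of $x$ in $V_i$.

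Every agent of $Z$ reaches $x$ in two steps, so she is adjacent to $v$. Since $v\in C$ was arbitrary, the first statement follows. Two agents of a type $j\ne i$ are adjacent, so their neighbors in $C$ differ. Hence $n_i>|C|\ge n_j$, which gives $i=1$ and $|C|\ge n_2$. Count the edges inside $V_1$ at $n_2$ agents of $C$, those inside $V_2$, and those between $V_1$ and $V_2$. This gives
$$|E|\ge\tbinom{n_2}2+n_2(n_1-n_2)+\tbinom{n_2}2+n_2=n_1n_2.$$

For the third statement, note that the first one yields $d_{G-uv}(u,w)\le2$ whenever $u$ and $w$ have the same type, or one of them has a neighbor of the other's type in $G-uv$. In $G-uv$, agent $u$ still has a neighbor of type $\mathcal T(v)$, so the claim follows.

For the fourth statement, apply the third in both directions. The types of $w$ and $w'$ differ because $u$ is adjacent to $w'$ but misses $\mathcal T(w)$. ∎

For $k=2$, statements 2 and 3 say that the bichromatic edges form a matching covering $V_2$. This is the structure found by Bullinger et al.

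## 4 Increasing Comfort among Friends

In the ICF-NCG, an agent with $f$ monochromatic and $e$ bichromatic edges has neighborhood cost $\alpha\big(f+e+1+\frac{e-1}{f+1}\big)$. One more bichromatic or monochromatic edge costs her, respectively,
$$\alpha\Big(1+\frac1{f+1}\Big)\qquad\text{or}\qquad\alpha\Big(1+\frac{1-e}{(f+1)(f+2)}\Big).\tag{1}$$
In the sweet spot we have $f+1\le n_1<\theta$. So every edge has marginal cost below 2, every bichromatic edge has marginal cost above 1, and a monochromatic edge costs a curious agent less than 1.

**Theorem 4.1.** *Consider the ICF-NCG with $k\ge2$ types and $\alpha$ in the sweet spot. For a network $G$, let $c=n_1-|Z|$, and let $K$ be the set of non-isolated vertices of $G[Z]$. Then $G$ is pairwise stable if and only if it is critical and, in case $|Z|\ge2$, the following hold:*

- *(a) if $K\ne\emptyset$, then $K$ is a clique and $(c+|K|-1)(c+|K|)\ge\theta$;*
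- *(b) if $K\ne Z$, then $(c+1)(c+2)\le\theta$.*

*Proof.* Let $G$ be pairwise stable. Two agents at distance at least 3 would each save distance cost at least 2 by connecting, so (C1) holds. Two non-adjacent curious agents of one type would each save 1 and pay less, so (C2) holds. A bichromatic edge without a witness would be deleted, so (C3) holds.

Now let $G$ be any critical network. No bichromatic edge can be profitably added or deleted. A curious agent does not gain by deleting a monochromatic edge, and she has none to add. An agent $z\in Z$ does not gain by deleting an edge to a curious agent $v$, because any other-type neighbor of $v$ is a witness by Proposition 3.2(2). Hence only moves inside $Z$ matter.

Edges inside $Z$ have no witness, since $z\in Z$ reaches everybody within two steps through $V_1\setminus Z$. By (1), an agent $z\in Z$ with $f$ neighbors gains by deleting such an edge exactly if $f(f+1)<\theta$. She gains by adding one exactly if $(f+1)(f+2)>\theta$.

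Suppose that $G$ is pairwise stable and $|Z|\ge2$. Every agent of $K$ has $f(f+1)\ge\theta$, so she would gain from a further edge inside $Z$. Thus $K$ is a clique and $f=c+|K|-1$, which gives (a). An agent of $Z\setminus K$ has $c$ neighbors and is not adjacent to the other agents of $Z$, who have at least $c$. This gives (b).

Conversely, (a) rules out deletions. By (a), every missing edge inside $Z$ has an endpoint outside $K$, so (b) rules out additions. ∎

## 5 Decreasing Effort of Integration

In the DEI-NCG, the agents who are not curious need no separate treatment.

**Theorem 5.1.** *Consider the DEI-NCG with $k\ge2$ types and $\alpha$ in the sweet spot. A network is pairwise stable if and only if it is critical and fully intra-connected.*

*Proof.* A monochromatic edge costs $\alpha<1$. The $j$-th bichromatic edge of an agent costs $\alpha(1+1/j)$, which lies strictly between 1 and 2 because $j\le n-n_k<\theta$. So a monochromatic edge is always worth adding and never worth deleting, and two agents at distance at least 3 both gain by connecting. In a network of diameter at most 2, no bichromatic edge is worth adding. There, $u$ gains by deleting a bichromatic edge $uv$ exactly if $(u,v)$ has no witness. ∎

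**Corollary 5.2.** *For any type sizes and any prices in the respective sweet spots, the same sets of bichromatic edges occur in the pairwise stable networks of the two games.*

*Proof.* In a critical network, a path of length at most 2 that uses an edge inside $Z$ has both ends in $V_1$. Its ends are also joined by a monochromatic path of length at most 2 that uses no such edge. So changing the edges inside $Z$ preserves criticality. For the DEI-NCG, make $G[Z]$ complete. For the ICF-NCG, make it edgeless if $(c+1)(c+2)\le\theta$, and complete otherwise. ∎

Neither theorem extends to the lower end of its price range. This is shown by the $k$-type version of Examples 4.4 and 5.2 of Bullinger et al.

**Example 5.3.** Let $n_k\ge2$. Make every type a clique, and connect one agent $x$ to everybody. Take $x\in V_1$ and $\theta=n_1$ in the ICF-NCG, and take $x\in V_k$ and $\theta=n-n_k$ in the DEI-NCG.

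Agent $x$ is indifferent about deleting a bichromatic edge, and the other endpoint has a witness. A new edge costs at least 1, and deleting a monochromatic edge saves at most 1. So the network is pairwise stable. It is not critical, because no pair $(x,v)$ with $\mathcal T(v)\neq\mathcal T(x)$ has a witness. ◁

## 6 Segregation with Three Large Types

From now on, we fix either game, and *stable* means pairwise stable for a price in the sweet spot. Our lower bounds hold for all critical networks. Our constructions are critical and have $Z=\emptyset$, so they are stable in both games throughout the sweet spot.

**Theorem 6.1.** *Let $k\ge3$, and let $r=n-n_1-n_2-n_3$. Every stable network satisfies*
$$GS(G)\ge1-\frac{k(k-1)(r+2)}n\qquad\text{and}\qquad LS(G)\ge1-\sqrt{\frac{r+1}n}-\frac{(k+6)(r+1)}n.$$

*Proof.* Put $X=V_1\cup V_2\cup V_3$ and $Y=V\setminus X$. By Proposition 3.2(4), every heavy edge inside $X$ has an orientation $(u,v)$ with a witness $w\in Y$. The non-adjacent pair $(u,w)\in X\times Y$ determines $v$. Hence the heavy edges inside $X$ and the edges between $X$ and $Y$ number at most $r(n-r)$ together. There are at most $2(n-r)$ light edges inside $X$ and at most $r^2$ edges inside $Y$. Thus $b\le(r+2)n$.

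If $Z=\emptyset$, then $m\ge\frac{n^2}{2k}-\frac n2$, and so
$$1-GS(G)\le\frac{(r+2)n}{m+(r+2)n}\le\frac{2k(r+2)}n.$$
If $Z\ne\emptyset$, then exactly $n-n_1$ bichromatic edges meet $V_1$. Counting the others as above gives
$$b\le(n-n_1)+(r+1)(n_2+n_3)+r^2\le(r+2)(n-n_1)\le(r+2)(k-1)n_2.$$
Dividing by $|E|\ge n_1n_2\ge nn_2/k$ completes the proof of the first bound.

For the second bound, put $M=(r+1)n$ and let $i\le3$. At most $n+n_i$ light edges inside $X$ meet $V_i$, so $\sum_{u\in V_i}e(u)\le M+n_i$. By Proposition 3.2(1), every $u\in V_i$ satisfies $\frac{e(u)}{\deg(u)}\le\frac{e(u)+1}{e(u)+n_i}$. The right-hand side is concave and non-decreasing in $e(u)$. Therefore
$$\sum_{u\in V_i}\frac{e(u)}{\deg(u)}\le\frac{n_i(M+2n_i)}{M+n_i+n_i^2}\le2+\frac{n_iM}{n_i^2+M}.$$
The last fraction is at most $\sqrt M/2$ for $i=2,3$, and at most $M/n_1\le k(r+1)$ for $i=1$. The agents of $Y$ contribute at most $r$. In total, $n(1-LS(G))\le\sqrt M+(k+6)(r+1)$. ∎

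For three types, we have $r=0$ and all bichromatic edges are light. This gives the following.

**Corollary 6.2.** *Let $k=3$. In every stable network, the edges between any two types form a forest of stars, $GS(G)\ge1-\frac{12}n$, and $LS(G)\ge1-\frac1{\sqrt n}-\frac9n$.*

The next two examples show that the leading constants 12 and 1 are optimal.

**Example 6.3.** Index the three types modulo 3. Each type is a clique consisting of $t$ *rows*, $t$ *columns*, and $t^2$ *cells* $(x,y)\in[t]^2$. Connect cell $(x,y)$ of type $i$ to row $x$ of type $i+1$ and to column $y$ of type $i+2$.

Consider an agent of type $j$ and an agent of type $j+1$. One of them has a neighbor of the other's type, unless they are a row and a column in this order. In that case they have exactly one common neighbor, a cell of type $j-1$. This proves (C1), and it provides witnesses for all edges oriented towards a cell. For the edge from a cell to its row, any column of that row's type is a witness. For the edge from a cell to its column, any row of that column's type is a witness.

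So the network is critical. Since $n=3t^2+6t$ and $b=6t^2$, we get $GS(G)=1-(12-o(1))/n$. ◁

**Example 6.4.** Let the first type consist of the cells $[t]^2$. Let the second consist of $t$ rows and an extra agent $v$, and the third of $t$ columns and an extra agent $v'$. Make the types cliques, connect every cell to its row and its column, and add the edge $vv'$.

The diameter is 2, and $vv'$ lies in no triangle. The edge from a row to a cell has the cell's column as a witness, and vice versa. The edges from a cell to its row and its column have the witnesses $v$ and $v'$. So the network is critical.

Here $n=t^2+2t+2$, and half of the edges at each of the $2t$ rows and columns are bichromatic. Hence $LS(G)\le1-t/n=1-(1-o(1))/\sqrt n$. ◁

## 7 Segregation with Four or More Types

We start with a construction of stable networks that have many bichromatic edges.

Let $p\ge2$, and let $Q$ be a $p$-partite graph with non-empty classes $W_1,\dots,W_p$. Assume that every vertex has both a neighbor and a non-neighbor in each other class. Let $\tilde Q$ be a disjoint union of new copies of the components of $Q$, with at least one copy of each. Write $\varphi(x)$ for the original of a vertex $x$ of $\tilde Q$, and put $A_i=\varphi^{-1}(W_i)$.

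The types are $W_1,\dots,W_p,A_2,\dots,A_p$ and the parts of an arbitrary partition of $A_1$. Unless stated otherwise, $A_1$ is a single type. Make every type a clique and add

- all edges of $\tilde Q$,
- all edges $x\varphi(x)$, and
- all pairs from different classes $W_i,W_j$ that are *not* edges of $Q$.

Finally, as long as two agents of $A_1$ are at distance at least 3, connect them. We call the result a *prism over* $Q$.

**Lemma 7.1.** *Every prism is critical, and all its agents are curious.*

*Proof.* The edges $x\varphi(x)$ make everybody curious, and (C2) holds by construction. Let $x\in A_i$ and $w\in W_j$ with $i\ne j$. These agents are not adjacent, and their only possible common neighbors are $\varphi(x)$ and the copies of $w$. Hence they have exactly one common neighbor. It is $\varphi(x)$ if $\varphi(x)w\notin Q$, and otherwise it is the copy of $w$ in the component of $x$.

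This provides the following witnesses.

- For $(x,y)$ with $xy\in\tilde Q$, take $\varphi(y)$.
- For $(u,w)$ with $u\in W_i$ and $w\in W_j$, take any copy of $w$.
- For $(x,\varphi(x))$, take a non-neighbor of $\varphi(x)$ in $Q$ from another class.
- For $(\varphi(x),x)$, take a neighbor of $x$ in $\tilde Q$.

The final step of the construction never creates a triangle, so its edges lie in none. Thus (C3) holds.

For (C1), we have dealt with the pairs in $A_i\times W_j$ for $i\ne j$, and the final step deals with the pairs inside $A_1$. For all remaining pairs of different types, one agent has a neighbor in the other's clique. Indeed, agents of $W_i$ have neighbors in all other $W_j$, and agents of $A_i$ have neighbors in $W_i$ and in all $A_j$ with $j\notin\{1,i\}$. ∎

As a first application, the dependence on $r$ in Theorem 6.1 is optimal up to constant factors, already for $k=4$.

**Example 7.2.** Let $p=2$, let $r\ge2$ be even, and let $g\ge1$. Let $Q$ consist of two complete bipartite components, each with $gr/2$ vertices in $W_1$ and $r/2$ in $W_2$. Take $g$ copies of each. The types have sizes $g^2r$, $gr$, $gr$, and $r$, so $n\le4g^2r$.

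We have $b\ge g^2r^2/2\ge rn/8$, so $GS(G)\le1-\frac r{4n}$. At least a third of the edges at each agent of $A_2$ are bichromatic, so $LS(G)\le1-\frac{gr}{3n}\le1-\frac16\sqrt{r/n}$. ◁

Next, we determine which population shares force segregation.

**Theorem 7.3.** *Fix $k\ge4$ and shares $\rho_1\ge\dots\ge\rho_k\ge0$ with sum 1. Consider sequences of instances with $n\to\infty$ and $n_i/n\to\rho_i$ for all $i$.*

1. *If $\rho_4=0$, then along every such sequence, both measures tend to 1 for all stable networks.*
2. *If $\rho_4>0$, then some such sequence has stable networks for which both measures are at most $1-2\rho_3\rho_4+o(1)$.*

*Proof.* The first statement follows from Theorem 6.1.

For the second, let $t$ be large, $p=2$, $|W_1|=\lfloor\rho_3t^2\rfloor$, and $|W_2|=\lfloor\rho_4t^2\rfloor$. Let $Q$ be a forest of stars without isolated vertices, in which one star has $t$ leaves in $W_1$ and another has $t$ leaves in $W_2$. Put $\sigma=1-\rho_2-\rho_3-\rho_4\ge\rho_1$. Take $1+\lfloor(\sigma-\rho_3)t\rfloor$ copies of the first star, $1+\lfloor(\rho_2-\rho_4)t\rfloor$ copies of the second, and one copy of every other star.

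Then $|A_1|=\sigma t^2+O(t)$ and $|A_2|=\rho_2t^2+O(t)$. Split $A_1$ into $k-3$ non-empty types with limiting shares $\rho_1,\rho_5,\dots,\rho_k$. Since $Q$ is a forest, the prism has $(\rho_3\rho_4-o(1))n^2$ edges between $W_1$ and $W_2$. Both measures are at most $1-2b/n^2$, which gives the claim. ∎

We turn to the extreme values. Let $GS_k(n)$ and $LS_k(n)$ be the minima of the two measures over all stable networks with $n$ agents and $k$ types of arbitrary sizes.

**Theorem 7.4.** *Fix $k\ge4$ and let $n\to\infty$. Then*
$$\frac3{k+2}-o(1)\ \le\ GS_k(n),\ LS_k(n)\ \le\ \frac2{\lfloor k/2\rfloor+1}+o(1).$$
*For $k=4$, both $GS_4(n)$ and $LS_4(n)$ tend to $2/3$.*

The lower bounds rest on two lemmas. The first uses the theorem of Ruzsa and Szemerédi (1978) in the following form. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that an $N$-vertex graph in which every edge lies in exactly one triangle has at most $\varepsilon N^2+C_\varepsilon$ edges.*

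Given a critical network, put $V'=V$ if $Z=\emptyset$ and $V'=V\setminus V_1$ otherwise, and let $n'=|V'|$. Proposition 3.2 has the following consequences. All types in $V'$ are cliques. All heavy edges and their witnesses lie in $V'$. There are at most $(k-1)n'$ light edges. Finally, $|E|=\Omega(nn')$ for fixed $k$, so $n'=o(|E|)$.

**Lemma 7.5.** *Fix $k$. Every critical network has a set $H$ of heavy edges with $b\le|H|+o(|E|)$, and a witness $w(u,v)$ for each orientation $(u,v)$ of each edge of $H$, such that the $2|H|$ unordered pairs $\{u,w(u,v)\}$ are distinct.*

*Proof.* Fix a witness $w(u,v)$ for every orientation of every heavy edge. The pair $\{u,w(u,v)\}$ determines $v$ as its only common neighbor. So a pair $\{u,w\}$ occurs twice only if $uv$ and $wv$ are heavy, $w(u,v)=w$, and $w(w,v)=u$. Call such a triple $(u,v,w)$ *doubled*. Any two entries of a doubled triple determine the third.

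Take three copies of $V'$, and insert the triangle $u^1v^2w^3$ for every doubled triple $(u,v,w)$. These triangles are edge-disjoint. Let $u^1x^2w^3$ be any triangle of the resulting graph. Then $x$ is a common neighbor of $u$ and $w$ in $G$. So $x$ is the middle entry of the triple that supplied the edge $u^1w^3$.

Hence every edge lies in exactly one triangle. For every $\varepsilon>0$, there are thus at most $9\varepsilon n'^2+C_\varepsilon$ doubled triples, so their number is $o(|E|)$. Let $H$ consist of the heavy edges that occur in no doubled triple. ∎

**Lemma 7.6.** *If $k=4$, then $|H|\le\sqrt{n_1n_2n_3n_4}$.*

*Proof.* Assume that $H\ne\emptyset$. There are three ways $\pi$ to split the four types into two pairs. By Proposition 3.2(4), every edge $uv\in H$ defines such a *pairing*: it pairs the type of $u$ with that of $w(u,v)$, and the type of $v$ with that of $w(v,u)$. Let $\mu_\pi$ be the fraction of edges of $H$ that define $\pi$.

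Every agent $x$ distributes weights $\omega_\pi(x)$ of total 1 over the pairings. If she misses exactly one type, she puts weight 1 on the pairing that pairs this type with her own. Otherwise, she sets $\omega_\pi(x)=\mu_\pi$. Put $y_{i,\pi}=\sum_{x\in V_i}\omega_\pi(x)$, so that $\sum_\pi y_{i,\pi}=n_i$.

Let $\{i,j\}$ be a pair of $\pi$. An edge of $H$ that defines $\pi$ has exactly one endpoint $u$ in $V_i\cup V_j$. Let $v$ be its other endpoint, and let $w=w(u,v)$. Since $u$ is adjacent to $v$ and to $w(v,u)$, she misses only $\mathcal T(w)$. So $\omega_\pi(u)=1$. Since $w$ misses $\mathcal T(u)$, we have $\omega_\pi(w)\in\{1,\mu_\pi\}$.

By Lemma 7.5, this gives $\mu_\pi|H|$ distinct pairs in $V_i\times V_j$, each with weight product at least $\mu_\pi$. Hence $\mu_\pi^2|H|\le y_{i,\pi}\,y_{j,\pi}$. Multiply these inequalities for the two pairs of $\pi$, take fourth roots, and sum over $\pi$. Hölder's inequality yields
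$$\sqrt{|H|}=\sum_\pi\mu_\pi\sqrt{|H|}\le\sum_\pi\prod_{i=1}^4y_{i,\pi}^{1/4}\le\prod_{i=1}^4n_i^{1/4}.\qquad∎$$

*Proof of Theorem 7.4.* **Upper bounds.** Let $p=\lfloor k/2\rfloor$, and let $s$ be even. Let $Q$ consist of two complete $p$-partite components with $s/2$ vertices per class, and take one copy of each. In the prism, every agent has $f(u)=s-1$ and $e(u)=1+(p-1)s/2$. So both measures equal $\frac2{p+1}(1-\frac1s)$.

To obtain every large $n$, add to $Q$ two complete $p$-partite components with $p$ and $p+1$ vertices. As these numbers are coprime, a bounded number of copies suffices, and the measures change by $o(1)$. If $k$ is odd, make one agent of $A_1$ a type of her own. This removes only monochromatic edges and adds only bichromatic ones, so neither measure increases.

**Global segregation.** Consider a critical network, and let $I$ index the types in $V'$. The edges of $H$ and the $2|H|$ non-adjacent pairs of Lemma 7.5 are distinct bichromatic pairs in $V'$. Hence
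$$3|H|\le\sum_{i,j\in I,\ i<j}n_in_j.\tag{2}$$
The right-hand side is at most $\frac{k-1}2\sum_{i\in I}n_i^2\le(k-1)(m+n'/2)$. So $|E|=m+b\le\frac{k+2}3m+o(|E|)$, which is the general bound.

Let $k=4$. If $Z\ne\emptyset$, then $V'$ contains only three types, and $H=\emptyset$. If $Z=\emptyset$, then Lemma 7.6 gives $|H|\le\frac14\sum_in_i^2=\frac m2+\frac n4$. In both cases, $|E|\le\frac32m+o(|E|)$.

**Local segregation.** Put $x_i=\sqrt{n_i}$ and $S_q=\sum_ix_i^q$, so that $S_2=n$. By Proposition 3.2(1), every $u\in V_i$ satisfies
$$\frac{f(u)}{\deg(u)}\ge\frac{n_i}{n_i+e(u)}-\frac1{n_i}.$$
The denominators $n_i+e(u)$ sum to $S_4+2b$ over all agents. By the Cauchy–Schwarz inequality and $S_4\ge n^2/k$,
$$LS(G)\ge\frac{S_3^2}{S_2(S_4+2b)}-\frac kn\ge\frac{(1-o(1))\,S_3^2}{S_2(S_4+2|H|)}-\frac kn.$$
By (2), we have $S_4+2|H|\le(S_2^2+2S_4)/3$. For $k=4$, we also have $|H|\le x_1x_2x_3x_4$. The bounds $\frac3{k+2}$ and $\frac23$ now follow from the two elementary inequalities of Lemma A.1. ∎

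For many types, these networks are not optimal. A different construction, given in the appendix, narrows the gap for the global measure.

**Proposition 7.7.** *As $k\to\infty$, we have $\liminf_{n\to\infty}GS_k(n)\le(7/2+o(1))/k$.*

## 8 Conclusion

We have characterized the stable networks of both games in the sweet spot for every number of types. The table summarizes the least possible segregation for fixed $k$ and large $n$. The first row is due to Bullinger et al., and the values in the second row are attained for infinitely many $n$.

| Types | Edges between two types | Global segregation | Local segregation |
|---|---|---|---|
| $2$ | matching | $1-\Theta(1/n)$ | $1-\Theta(1/n)$ |
| $3$ | forest of stars | $1-(12+o(1))/n$ | $1-(1+o(1))/\sqrt n$ |
| $4$ | possibly dense | $2/3+o(1)$ | $2/3+o(1)$ |
| $k\ge5$ | possibly dense | $\Theta(1/k)$ | $\Theta(1/k)$ |

The two games admit the same patterns of contact between groups for every $k$. The guarantee of almost complete segregation, however, ends at three large groups. It remains open to find the exact values for $k\ge5$, and in particular the constant between $3$ and $7/2$ for the global measure.

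## A Missing Proofs

**Lemma A.1.** *Let $x_1,\dots,x_k\ge0$ and $S_q=\sum_ix_i^q$. Then*
$$(k+2)S_3^2\ge S_2(S_2^2+2S_4).$$
*If $k=4$, then also $3S_3^2\ge2S_2(S_4+2x_1x_2x_3x_4)$.*

*Proof.* We use $S_2^2\le S_1S_3$ and $(x_i^3+x_j^3)(x_i+x_j)\ge4x_i^2x_j^2$ to obtain
$$kS_3^2-S_2^3\ge S_3(kS_3-S_1S_2)=S_3\sum_{i<j}(x_i+x_j)(x_i-x_j)^2\ge2\sum_{i<j}x_i^2x_j^2(x_i-x_j)^2.$$
The last expression equals $2(S_2S_4-S_3^2)$, which proves the first inequality.

For $x,y\ge0$, put $\sigma=x^2+y^2$ and $\tau=xy$. As $\sigma\ge2\tau$,
$$x^6+y^6+10x^3y^3-6x^2y^2(x^2+y^2)=(\sigma-2\tau)(\sigma^2+2\sigma\tau-5\tau^2)\ge0.$$
For $k=4$, this gives
$$3S_3^2-2S_2S_4=\sum_{i<j}\Big(\frac{x_i^6+x_j^6}3+6x_i^3x_j^3-2x_i^2x_j^2(x_i^2+x_j^2)\Big)\ge\frac83\sum_{i<j}x_i^3x_j^3.$$
The right-hand side equals $\frac43\sum_ix_i^3\sum_{j\ne i}x_j^3$. By the inequality of arithmetic and geometric means, it is at least $4\sum_ix_i^3\prod_{j\ne i}x_j=4S_2x_1x_2x_3x_4$. ∎

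*Proof of Proposition 7.7.* Write $k=2p+3q+1$ with $p,q\ge2$, $p=2k/7+O(1)$, and $q=k/7+O(1)$. For $t\ge2$, let $I=[p]\times[t]^2$ and $J=[q]\times[t]^2$.

There are agents $\mathsf b_i,\mathsf c_i$ for $i\in I$, and agents $\mathsf a_j,\mathsf d_j,\mathsf e_j$ for $j\in J$. The type of such an agent is given by her letter and the first coordinate of her index. One more type consists of *hubs* $\mathsf h_{\ell,x}$, one for each coordinate $\ell\in\{1,2,3\}$ of $J$ and each possible value $x$ of that coordinate. Capital letters denote the sets of all agents with a given letter.

Make the types cliques, and add the following edges.

1. Add all edges $\mathsf b_i\mathsf c_i$, $\mathsf a_j\mathsf e_j$, and $\mathsf d_j\mathsf e_j$.
2. Add all edges inside $\mathsf B$, between $\mathsf A$ and $\mathsf B$, and between $\mathsf C$ and $\mathsf D$.
3. For $j_1\ne j_1'$, add $\mathsf e_j\mathsf e_{j'}$ if $(j_2,j_3)=(j_2',j_3')$. Otherwise, add $\mathsf a_j\mathsf a_{j'}$ and $\mathsf d_j\mathsf d_{j'}$.
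4. Connect $\mathsf h_{\ell,x}$ to $\mathsf a_j$ if $j_\ell=x$, and to $\mathsf d_j$ otherwise.

The edges of the first kind lie in no triangle. For each of the following paths $(u,v,w)$, the agents $u$ and $w$ are not adjacent and $v$ is their only common neighbor. So $w$ is a witness for $(u,v)$.

- *Second kind.* Take $(\mathsf b_i,\mathsf b_{i'},\mathsf c_{i'})$ for $i_1\ne i_1'$, as well as $(\mathsf a_j,\mathsf b_i,\mathsf c_i)$, $(\mathsf b_i,\mathsf a_j,\mathsf e_j)$, $(\mathsf d_j,\mathsf c_i,\mathsf b_i)$, and $(\mathsf c_i,\mathsf d_j,\mathsf e_j)$.
- *Third kind.* Take $(\mathsf a_j,\mathsf a_{j'},\mathsf e_{j'})$, $(\mathsf d_j,\mathsf d_{j'},\mathsf e_{j'})$, and $(\mathsf e_j,\mathsf e_{j'},\mathsf a_{j'})$ whenever the first edge is of the third kind.
- *Fourth kind, from a hub.* Every hub $\mathsf h$ is adjacent to exactly one of $\mathsf a_j$ and $\mathsf d_j$. Take $(\mathsf h,\mathsf a_j,\mathsf e_j)$ or $(\mathsf h,\mathsf d_j,\mathsf e_j)$ accordingly.
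- *Fourth kind, towards a hub.* For $j\ne j'$, the common neighbors of $\mathsf a_j$ and $\mathsf d_{j'}$ are the hubs $\mathsf h_{\ell,j_\ell}$ with $j_\ell\ne j'_\ell$. Take $(\mathsf a_j,\mathsf h_{\ell,j_\ell},\mathsf d_{j'})$ and its reverse for all $j,j'$ that differ exactly in coordinate $\ell$.

This covers both orientations of all bichromatic edges, so (C3) holds.

We check (C1). Every agent of $\mathsf A\cup\mathsf B$ reaches all of $\mathsf A\cup\mathsf B\cup\mathsf C$ within two steps through $\mathsf B$. Two agents of $\mathsf C$ have a common neighbor in $\mathsf D$, and vice versa. The pairs in $\mathsf B\times\mathsf D$ and in $(\mathsf B\cup\mathsf C\cup\mathsf H)\times\mathsf E$ appear in the list above. The agents $\mathsf a_j$ and $\mathsf e_{j'}$ are adjacent or joined through $\mathsf e_j$ or $\mathsf a_{j'}$, and the same holds with $\mathsf d$ in place of $\mathsf a$. The agents $\mathsf a_j$ and $\mathsf d_{j'}$ share a hub or $\mathsf e_j$. Every agent of $\mathsf E$ has a neighbor in each other type in $\mathsf E$. Finally, every agent of $\mathsf A\cup\mathsf D$ has a neighbor in the clique $\mathsf H$, and every hub reaches $\mathsf B$ through $\mathsf A$ and $\mathsf C$ through $\mathsf D$.

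So the network is critical, and all its agents are curious. As $t\to\infty$,
$$m=\Big(\frac{2p+3q}2+o(1)\Big)t^4\qquad\text{and}\qquad b=\Big(\tbinom p2+2pq+2\tbinom q2+o(1)\Big)t^4.$$
Hence its global segregation tends to
$$\frac{2p+3q}{p^2+4pq+2q^2+p+q}=\frac7{2k}+O(k^{-2}).\qquad∎$$
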